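# Locally almost Euclidean metrics and the semidefinite bound for mixing rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best bound on the relaxation time of a reversible Markov chain that canonical paths can give is the optimum of a semidefinite program over metrics on the $n$ states. It can be off by a factor of order $\log^2 n$. We strengthen the program by requiring every $k$ states to be Euclidean up to distortion $1+\delta$. For large $k$ and small $\delta$, this reduces the loss on expanders to $(\log n)^{1+\epsilon}$. We show that, for every fixed $k$ and every fixed $\delta>0$, the worst-case loss is nevertheless $\log^2 n$, up to a power of $\log\log n$. In metric terms, there are spaces of at most $n$ points whose $k$-point subsets are all $(1+\delta)$-Euclidean and whose Euclidean distortion is $\log n/(\log\log n)^{O(1)}$. These spaces also have Markov type $2-o(1)$ with a bounded constant. Hence neither almost Euclidean small subsets nor Markov type $p<2$ lowers the exponent in Bourgain's embedding theorem. The isometric case $\delta=0$ is not covered.

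## 1 Introduction

Consider an irreducible reversible Markov chain $P$ on a set $V$ of $n$ states. Let $\pi$ be its stationary distribution and $Q(x,y)=\pi(x)P(x,y)$. For a pseudometric $d$ on $V$, not identically zero, put

$$\mathcal R(d)=\frac{\sum_{x,y}\pi(x)\pi(y)\,d(x,y)^2}{\sum_{x,y}Q(x,y)\,d(x,y)^2}.$$

The relaxation time $\tau$ is the maximum of $\mathcal R$ over the Euclidean pseudometrics. Kahale [10] optimized the canonical path bounds of Diaconis and Stroock [7] and Sinclair [21] over all flows and length functions. He showed that the resulting bound $\mu$ is the maximum of $\mathcal R$ over *all* pseudometrics. From Bourgain's theorem [4, 13] he deduced $\tau\le\mu\le O(\tau\log^2 n)$, and he showed that expanders attain this gap.

The path method thus uses a single fact about Euclidean space, the triangle inequality, which involves three points. It is natural to ask whether the gap can be closed by using more points at a time. Call $d$ *$(k,\delta)$-Euclidean* if every set $S$ of at most $k$ points has a map $f:S\to\ell_2$ with

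$$d(x,y)\le|f(x)-f(y)|\le(1+\delta)\,d(x,y).$$

Let $\mu_{k,\delta}$ be the maximum of $\mathcal R$ over such pseudometrics. Then $\tau\le\mu_{k,\delta}\le\mu$. Moreover, $\mu_{k,\delta}$ is the value of a semidefinite program of size $n^{O(k)}$, with one Gram matrix for each triple and each $k$-set. This bound does much better on expanders.

**Proposition 1.1** *Let $k\ge3$ and $\alpha=\log_2\big(2(1+\delta)^2\frac{k-1}{k-2}\big)$. If $P^T(x,y)\ge\pi(y)/2$ for all $x,y$, then $\mu_{k,\delta}\le2(2T)^\alpha$.*

**Proof** We use the doubling argument of Ohta [18] (see also [1]). Any vectors $f_0,\dots,f_{k-1}$ satisfy

$$\sum_{i,j\ge1}|f_i-f_j|^2\le2(k-1)\sum_{i\ge1}|f_i-f_0|^2.$$

Apply this to the images of a stationary state and of the endpoints of $k-1$ independent walks of length $t$ started from it. For the stationary chain $(Z_t)$ we get $\mathbb E\,d(Z_0,Z_{2t})^2\le2^\alpha\,\mathbb E\,d(Z_0,Z_t)^2$. Now iterate up to the first power of 2 that is at least $T$. ∎

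For the lazy walk on an expander, $T=O(\log n)$, and so the loss is $(\log n)^{1+O(\delta+1/k)}$. Our main result is that no such improvement holds in general.

Recall [3] that a metric space $X$ has *Markov type $p$* with constant $K^{1/p}$ if

$$\mathbb E\,d(Z_0,Z_t)^p\le K\,t\,\mathbb E\,d(Z_0,Z_1)^p \tag{1}$$

for every $t$, whenever $(Z_t)$ is the image in $X$ of a finite stationary reversible chain.

**Theorem 1.2** *There is a universal constant $C$ with the following property. Let $n\ge16$, $k\ge3$, $0<\delta\le1/2$, and*

$$g=\Big(\frac{\delta}{\log\log n}\Big)^{C}\frac{\log n}{(\log k)^2}.$$

*There is a metric space $(X,d)$ with at least 2 and at most $n$ points such that:*

1. *$X$ is $(k,\delta)$-Euclidean.*
2. *Eq. 1 holds in $X$ with $K=20$, for all $1\le p\le2-1/\log\log n$.*
3. *For some probability measure $\pi$ of full support, every 1-Lipschitz map $F:X\to\ell_2$ satisfies*
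$$\sum_{x,y}\pi(x)\pi(y)|F(x)-F(y)|^2\le g^{-2}\sum_{x,y}\pi(x)\pi(y)\,d(x,y)^2.$$

*In particular, every embedding of $X$ in $\ell_2$ has distortion at least $g$.*

**Corollary 1.3** *For the same parameters, there is an irreducible reversible chain on at most $n$ states with $\mu_{k,\delta}\ge g^2\tau$.*

Whenever $1/\delta$ and $\log k$ are $(\log n)^{o(1)}$, we have $g=(\log n)^{1-o(1)}$. In this range the two statements match the upper bounds of Bourgain and Kahale, up to the $o(1)$ in the exponent.

The relation between local and global embeddability was first studied by Arora et al. [2]. Charikar, Makarychev and Makarychev [6] showed that, if all $k$-point subsets embed in $\ell_p$ with distortion $D$, then the whole space embeds with distortion $O(D\log(n/k))$. They proved that this is tight in $\ell_1$ for every fixed $D>1$. In $\ell_2$, the square roots of their metrics give a lower bound of order $\sqrt{\log n}$ for fixed $k$ and $D$, which leaves the exponent between $1/2$ and $1$. By Proposition 1.1, when $k$ is large and $D$ is near 1, the spectral gap of an expander cannot certify an exponent much above $1/2$. Theorem 1.2 shows that the exponent is 1.

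The second part of the theorem should be compared with the standard spaces of Markov type $p>1$. An $n$-point subset of $L_p$, for fixed $1<p<\infty$, has Euclidean distortion at most $(\log n)^{1/2+o(1)}$, by work of Chang, Naor and Ren [5] and of Naor and Ren [16]. Theorem 1.2 shows that Markov type $p<2$ alone implies no bound of the form $(\log n)^{1-c}$.

The construction produces a space that looks like $\mathbb R^M$ from afar, but whose Lipschitz maps have a large-scale derivative of small *Hilbert–Schmidt* norm. We raise the dimension in many small steps. Each step takes place at its own scale and is almost Euclidean, so a few points never see more than a small defect. The gains of the steps multiply, for a total of nearly $\sqrt M$. Closing the space up into a flat torus gives a second factor of nearly $\sqrt M$.

Several ingredients have predecessors. Smoothing a Lipschitz map to exploit a badly complemented Euclidean subspace is the method of Johnson and Lindenstrauss [9]. Random Euclidean sections go back to [8]. Losses that accumulate over scales are familiar from the diamond graphs [17]. The use of flat tori is due to Khot and Naor [11].

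Section 2 constructs the normed space used in one step, and Section 3 iterates the step. Section 4 adds the torus and bounds the distortion. Section 5 treats small subsets and Markov type, and completes the proofs. Section 6 gives an application to Lipschitz extension.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Hilbert–Schmidt norm of a linear map, and $B^h$ is the closed unit ball of $\mathbb R^h$. The letter $C$ stands for universal constants. We work with a parameter $0<\eta\le1/100$, which will be a small multiple of $\delta$, and we put $a=e^\eta$.

## 2 An almost Euclidean normed space

**Lemma 2.1** *There is a constant $C_0\ge2$ such that the following holds. Let $m\ge2$ and $L\ge b\ge2$ be integers, and put $M=mL$, $q=bm$ and $c=\sqrt{1-1/m}$. There are orthogonal projections $T_1,\dots,T_q$ of rank $M-L$ on $\mathbb R^M$ such that $\sum_iT_i=qc^2I$ and, for every unit vector $v$,*

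$$\sum_{i=1}^q\big(|T_iv|/c-1\big)_+^2\le\frac{C_0\log b}{m}. \tag{2}$$

**Proof** Write $\mathbb R^M=(\mathbb R^L)^m$, and let $O_1,\dots,O_b$ be independent uniform orthogonal matrices. For $t\le b$ and $j\le m$, let $T_{t,j}$ be the projection on $\{v:(O_tv)_j=0\}$. Then $\sum_jT_{t,j}=(m-1)I$, which gives the first claim. Define

$$D(v)^2=\sum_{t,j}\big(|(O_tv)_j|-m^{-1/2}\big)^2.$$

Fix a unit vector $v$. The variable $|(O_tv)_j|^2$ has a beta distribution with mean $1/m$ and variance at most $2/(mM)$. Since $(s-m^{-1/2})^2\le m(s^2-1/m)^2$ for $s\ge0$, we get $\mathbb E D(v)^2\le2bm/M\le2$.

Now $D(v)$ is a 1-Lipschitz function of $(O_1v,\dots,O_bv)$, which is uniform on a product of spheres. Hence [12] it exceeds its mean by $s$ with probability at most $e^{-Ms^2/4}$. The sphere has a $b^{-1/2}$-net of size at most $(3\sqrt b)^M$, and $D$ is $\sqrt b$-Lipschitz in $v$. A union bound with $s^2=8\log(3\sqrt b)$ gives matrices for which $D(v)^2\le C\log b$ on the whole sphere.

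Finally, let $r=|(O_tv)_j|$, so that $|T_{t,j}v|^2=1-r^2$. If $|T_{t,j}v|>c$, then

$$|T_{t,j}v|/c-1\le\frac{1/m-r^2}{2c^2}\le2m^{-1/2}(m^{-1/2}-r).$$

The left-hand side of Eq. 2 is therefore at most $4D(v)^2/m$. ∎

Fix a constant $b_0\ge2$ such that $4C_0\log b\le b$ for all $b\ge b_0$.

**Lemma 2.2** *Let $L\ge b\ge b_0$ and $m\ge C_0\eta^{-2}\log b$ be integers. Put*

$$h=(m-1)L,\qquad M=mL,\qquad q=bm,\qquad\lambda=\frac2m\sqrt{\frac{C_0\log b}{b}}.$$

*Let $Y=W_1\oplus\dots\oplus W_q$, where each $W_i$ is a copy of $\mathbb R^h$. There are a norm $\|\cdot\|$ on $Y$, a Euclidean norm $\|\cdot\|_E$ on $Y$, and a linear map $\iota:\mathbb R^M\to Y$ such that:*

1. *$\|w\|=|w|$ and $\|w\|_E=a|w|$ for $w\in W_i$.*
2. *$\|\iota v\|=\|\iota v\|_E=|v|$ for $v\in\mathbb R^M$.*
3. *$a^{-1}\|y\|_E\le\|y\|\le a^2\|y\|_E$ for $y\in Y$.*
4. *Every linear map $\Theta:Y\to\ell_2$, with restrictions $\Theta_i$ to $W_i$, satisfies $|\Theta\iota|\le(1+\lambda)\max_i|\Theta_i|$.*

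The last part is the source of the gain. The dimension grows by a factor of about $1+1/m$, while the Hilbert–Schmidt norm grows only by $1+\lambda$, and $\lambda$ is much smaller than $1/m$ when $b$ is large.

**Proof** Note that $\lambda\le1/m\le\eta^2$. Identify $W_i$ with the range of the projection $T_i$ of Lemma 2.1. For $y=(y_i)\in Y$ let $Sy=\sum_iy_i\in\mathbb R^M$. Define

$$\iota v=\frac{1+\lambda}{qc}\,(T_iv)_{i\le q},\qquad\|y\|_E^2=(a^2-\gamma)|Sy|^2+\gamma\sum_i|y_i|^2,$$

where

$$\gamma=\frac{a^2c^2-(1+\lambda)^{-2}}{c^2-1/q}.$$

The bounds on $\lambda$ and $m$ give $\eta\le\gamma\le3\eta$, and hence $a^2-\gamma\ge1-\eta$. Clearly $\|w\|_E=a|w|$ on $W_i$. We have $S\iota v=(1+\lambda)cv$ and $\sum_i|(\iota v)_i|^2=(1+\lambda)^2|v|^2/q$, so the choice of $\gamma$ gives $\|\iota v\|_E=|v|$.

Now let

$$\|y\|_0=\inf_{w_i\in W_i}\Big(\sum_i|w_i|+a^2\Big\|y-\sum_iw_i\Big\|_E\Big),\qquad\|y\|=\inf_{v\in\mathbb R^M}\big(|v|+\|y-\iota v\|_0\big).$$

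Each term in these infima is at least $a^{-1}$ times the $E$-norm of the corresponding vector. This proves part 3, and part 1 follows.

For part 2 it suffices to show $\|\iota v\|_0\ge1$ for every unit vector $v$, since then $|u|+\|\iota(v-u)\|_0\ge|u|+|v-u|\ge1$ for all $u$. Put

$$\ell_i=\frac{T_iv}{\max(c,|T_iv|)}=\frac{T_iv}{c}-\zeta_i,\qquad\ell(y)=\sum_i\langle\ell_i,y_i\rangle.$$

Then $|\ell_i|\le1$, and Eq. 2 gives $\sum_i|\zeta_i|^2\le C_0(\log b)/m\le\eta^2$. By Cauchy–Schwarz,

$$\ell(y)=\frac{\langle v,Sy\rangle}{c}-\sum_i\langle\zeta_i,y_i\rangle\le\Big(\frac1{(a^2-\gamma)c^2}+\frac{\eta^2}{\gamma}\Big)^{1/2}\|y\|_E\le a^2\|y\|_E.$$

Thus $\ell\le\|\cdot\|_0$. On the other hand, since $\sum_i|T_iv|^2=qc^2$,

$$\ell(\iota v)\ge(1+\lambda)\Big(1-\Big(\frac1q\sum_i|\zeta_i|^2\Big)^{1/2}\Big)\ge(1+\lambda)(1-\lambda/2)\ge1.$$

For part 4, consider a scalar functional with components $t_i\in W_i$. Its value at $\iota v$ is

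$$\frac{1+\lambda}{qc}\sum_i\langle t_i,T_iv\rangle\le(1+\lambda)\Big(\frac1q\sum_i|t_i|^2\Big)^{1/2}|v|.$$

Take the supremum over unit vectors $v$, square, and sum over the coordinates of $\Theta$. ∎

## 3 Raising the dimension

Fix $0<\epsilon\le\eta$, and put

$$\rho=\epsilon/20,\qquad\beta=\epsilon\rho/\eta,\qquad\theta=\eta/\log(1/\rho).$$

Then $\rho^2\le\beta\le\rho$, $\ \epsilon\rho=\eta\beta$, and $\rho^{-\theta}=a$.

An *$(h,A)$-medium* is a finite metric space $(X,d)$, together with maps $\xi:X\to2B^h$ and $\Phi:X\to\ell_2$, where $|\Phi|\le\epsilon$, that satisfy the following conditions.

- **(M1)** $d(x,x')$ differs from $|\xi(x)-\xi(x')|$ by at most $\epsilon$, and every point of $B^h$ is within $\epsilon$ of $\xi(X)$.
- **(M2)** The distance $\hat d$ induced by the map $(\xi,\Phi)$ satisfies $a^{-6}d^{1-\theta}\le\hat d\le a^6d^{1-\theta}$.
- **(M3)** For every 1-Lipschitz $F:X\to\ell_2$ there is a $C^1$ map $G:\mathbb R^h\to\ell_2$, with $|\nabla G|\le A$ on $B^h$, such that $|F(x)-G(v)|\le|\xi(x)-v|+\epsilon$ for all $x\in X$ and $v\in B^h$.

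A maximal $\epsilon$-separated subset of $B^h$, with $\xi$ the inclusion and $\Phi=0$, is an $(h,\sqrt h)$-medium. Indeed, (M2) holds because all nonzero distances lie in $[\rho,1/\rho]$. For (M3), extend $F$ by Kirszbraun's theorem and mollify. Our goal is a medium with $A$ much smaller than $\sqrt h$.

### 3.1 Covering a space with sheets

Let $Y=W_1\oplus\dots\oplus W_q$ be a normed space of dimension $N$, in which each $W_i$ is an isometric copy of $\mathbb R^h$. Let $\Lambda\subset Y$ be a discrete subgroup, possibly trivial, with no nonzero element of norm less than $8\rho$. Let $Z=Y/\Lambda$, with quotient metric $d_Z$. Let $\mathcal T\subset Z$ be compact, and let $\mathcal N$ be a maximal $\beta$-separated subset of $\mathcal T$.

Given an $(h,A)$-medium $X$, put $X'=\mathcal N\times\{1,\dots,q\}\times X$. The copy of $X$ indexed by $\sigma=(y,i)$ is called a *sheet*. The *position* of $(\sigma,x)$ is $z(\sigma,x)=y+\rho\,\xi(x)$, where $\xi(x)$ is read as a vector of $W_i$. By (M1), every point of $\mathcal T$ is within $2\beta$ of a position. For two points of $X'$, we write $d_Z$ for the distance between their positions.

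**Lemma 3.1** *There is a metric $d'$ on $X'$ that equals $\rho d$ on each sheet and satisfies*

$$0\le d'-\sqrt{d_Z^2+\beta^2}\le2\eta\beta \tag{3}$$

*for points on different sheets. In particular, $|d'-d_Z|\le2\beta$ for all pairs.*

**Proof** Let $r=\epsilon\rho=\eta\beta$. Give a pair on one sheet the length $\rho d$, which is within $r$ of $d_Z$. Give a pair on different sheets the length $\sqrt{d_Z^2+\beta^2}+2r$. Let $d'$ be the shortest path metric.

Consider a path that changes sheets $j\ge1$ times. We may merge consecutive steps on one sheet, so that there are at most $j+1$ such steps. By the triangle inequalities in $Z$ and in the plane, the length of the path is at least

$$\sqrt{d_Z^2+j^2\beta^2}+2jr-(j+1)r,$$

where $d_Z$ refers to the endpoints. This proves Eq. 3. If the endpoints are on one sheet, then $j\ge2$, and the length is at least $d_Z+r\ge\rho d$. ∎

**Lemma 3.2** *For every 1-Lipschitz $F:(X',d')\to\ell_2$ there is a $C^1$ map $H:Z\to\ell_2$ with the following property. If the closed ball of radius $\rho$ around $y$ lies in $\mathcal T$, then, for all $x\in X'$ and all $i$,*

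$$|F(x)-H(y)|\le d_Z(z(x),y)+5\rho,\qquad|\nabla_{W_i}H(y)|\le A+12N^2\epsilon/\eta.$$

**Proof** For $y\in Z$, let $f(y)$ be the value of $F$ at a point whose position is nearest to $y$, with ties broken in a fixed order. By Lemma 3.1,

$$|F(x)-f(y)|\le d_Z(z(x),y)+4\beta\qquad(x\in X',\ y\in\mathcal T). \tag{4}$$

Choose orthonormal coordinates in each $W_i$, and let $s=\rho/N$. Let $\kappa$ be the product density on $Y$ whose factors are $\varphi(t)=s^{-1}\cos^2(\pi t/2s)$ on $[-s,s]$. It is $C^1$, it is supported in the ball of radius $\rho$, and $\int|\varphi'|=2/s$. Define

$$H(y)=\int f(y+u)\,\kappa(u)\,du.$$

The first inequality follows from Eq. 4.

Fix $i$, and write $u=u'+w$, where $w\in W_i$ and $u'$ lies in the other summands. Let $\kappa_i$ be the density of $w$. Then $\nabla_{W_i}H(y)$ is the average over $u'$ of

$$-\int f(y+u'+w)\otimes\nabla\kappa_i(w)\,dw. \tag{5}$$

Fix $u'$. Choose $y_1\in\mathcal N$ within $\beta$ of $y+u'$, and let $\sigma=(y_1,i)$. Let $G$ be the map given by (M3) for the 1-Lipschitz map $F(\sigma,\cdot)/\rho$.

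For $w$ in the support of $\kappa_i$, choose $x\in X$ with $|\xi(x)-w/\rho|\le\epsilon$. Then $F(\sigma,x)$ is within $2\epsilon\rho$ of $\rho G(w/\rho)$, and $z(\sigma,x)$ is within $\beta+\epsilon\rho$ of $y+u'+w$. By Eq. 4,

$$|f(y+u'+w)-\rho G(w/\rho)|\le6\beta.$$

Replace $f(y+u'+w)$ by $\rho G(w/\rho)$ in Eq. 5. Each of the $h$ partial derivatives changes by at most $12\beta/s=12N\epsilon/\eta$. After an integration by parts, the new expression is an average of values of $\nabla G$ on $B^h$, and so has norm at most $A$. ∎

### 3.2 The inductive step

**Proposition 3.3** *Take the parameters of Lemma 2.2, and let $N=qh$. If $X$ is an $(h,A)$-medium, then there is an $(M,A')$-medium $X'$ with*

$$A'=(1+\lambda)(A+12N^2\epsilon/\eta),\qquad|X'|\le q\,(5/\beta)^N|X|.$$

**Proof** Apply Subsection 3.1 to the space $Y$ of Lemma 2.2, with $\Lambda$ trivial and with $\mathcal T$ the closed $\rho$-neighborhood of $\iota(B^M)$. Comparing volumes gives $|\mathcal N|\le(5/\beta)^N$.

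For a point $(\sigma,x)$ at position $z$, define $\xi'$ by letting $\iota\xi'$ be the $\|\cdot\|_E$-orthogonal projection of $z$ on $\iota(\mathbb R^M)$. Let

$$\Phi'=\big(z-\iota\xi',\ a\rho\,\Phi(x),\ \beta e_\sigma/\sqrt2\big),$$

where the first component carries the norm $\|\cdot\|_E$ and the $e_\sigma$ are orthonormal.

Every position is within $3\rho$ of $\iota(B^M)$. By Lemma 2.2, it follows that $\xi'\in2B^M$, that $|\Phi'|\le6\rho\le\epsilon$, and that

$$\|z-\iota\xi'\|\le5\rho. \tag{6}$$

*(M1).* By Lemma 3.1 and Eq. 6, $d'$ differs from the distance between the values of $\xi'$ by at most $2\beta+10\rho\le\epsilon$. For $v\in B^M$ there is a position within $2\beta$ of $\iota v$, and for that point $|\xi'-v|\le2a\beta\le\epsilon$.

*(M2).* The distance induced by $(\xi',\Phi')$ is

$$\hat d'^{\,2}=\|z_1-z_2\|_E^2+a^2\rho^2|\Phi(x_1)-\Phi(x_2)|^2+\beta^2\,\mathbf 1[\sigma_1\ne\sigma_2].$$

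On one sheet, $\hat d'=a\rho\,\hat d$ and $d'=\rho d$. Since $a\rho^\theta=1$, the ratio $\hat d'/d'^{\,1-\theta}$ is *exactly* $\hat d/d^{1-\theta}$. Thus no error accumulates.

On different sheets, the last two terms add up to a number between $\beta^2$ and $a^2\beta^2$. Eq. 3 and part 3 of Lemma 2.2 then give $a^{-4}\le\hat d'/d'\le a$. Also $\rho^2\le d'\le1/\rho$, so that $a^{-2}\le d'^{\,\theta}\le a$. This proves (M2).

*(M3).* Let $H$ be given by Lemma 3.2, and put $G=H\circ\iota$. Part 4 of Lemma 2.2 gives $|\nabla G|\le A'$ on $B^M$. By Eq. 6,

$$|F(x)-G(v)|\le|\xi'(x)-v|+10\rho.\qquad∎$$

**Corollary 3.4** *Let $k\ge3$ and $j\ge b_0$ be integers, and put*

$$b=j^3,\qquad m_0=\lceil C_0\eta^{-2}\log b\rceil,\qquad M=2^jm_0b,\qquad\epsilon=\frac{\eta}{kM^5}.$$

*There is an $(M,A)$-medium $X$ with*

$$1\le A\le C\sqrt{m_0b},\qquad\log|X|\le C\,m_0^2\,b\,M\log(kM).$$

**Proof** Start with a net in dimension $m_0b$. For each of $L=b,2b,\dots,2^{j-1}b$ in turn, apply Proposition 3.3 with $m=m_0+1,\dots,2m_0$. These $m_0$ steps take the dimension from $m_0L$ to $2m_0L$, so the final dimension is $M$.

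There are $m_0j\le M$ steps, and in each of them $N\le M^2$. The additive terms $12N^2\epsilon/\eta$ therefore sum to at most 4. The product of the factors $1+\lambda$ is at most $\exp\big(2j\sqrt{C_0(\log b)/b}\big)$, which is bounded since $b=j^3$. This gives the bound on $A$.

A step from dimension $h$ adds $O(m_0bh\log(kM))$ to the logarithm of the size, and the dimensions $h$ sum to at most $2m_0M$. ∎

## 4 Closing up into a torus

We keep the parameters and the medium $X$ of Corollary 3.4, and put $R=\eta^{-1}\log(2k)$.

By a theorem of Conway and Thompson [15, Ch. II], for every $M$ there is a self-dual lattice in $\mathbb R^M$ whose nonzero vectors have length at least $c_1\sqrt M$, where $c_1>0$ is universal. Dilate it by $4R/(c_1\sqrt M)$ to obtain a lattice $\Lambda$. The nonzero vectors of $\Lambda$ have length at least $4R$, and those of its dual have length at least $c_1^2M/(4R)$.

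Let $\mathbb T=\mathbb R^M/\Lambda$. Apply Subsection 3.1 with $Y=\mathbb R^M$, $q=1$ and $\mathcal T=Z=\mathbb T$. Call the resulting space $(X_*,d')$. A ball of radius $\beta/2$ contains a cube of side $\beta/\sqrt M$, so $|\mathcal N|\le(CR/\beta)^M$. Hence

$$\log|X_*|\le C\,m_0^2\,b\,M\log(kM). \tag{7}$$

Let $\omega(t)=\sqrt{1-e^{-t^2}}$. This function is increasing, $\omega(t)\le t$, and $\omega(t)/t$ is nonincreasing. Therefore

$$d_*=\omega(d')$$

is a metric. The space in Theorem 1.2 is $(X_*,d_*)$.

**Proposition 4.1** *There is a probability measure $\pi$ of full support on $X_*$ such that, for independent $x,x'$ with law $\pi$ and every 1-Lipschitz $F:(X_*,d_*)\to\ell_2$,*

$$\mathbb E\,d_*(x,x')^2\ge1/4,\qquad\mathbb E\,|F(x)-F(x')|^2\le C\,(AR/M)^2.$$

**Proof** Choose $y$ uniformly in $\mathbb T$. Then choose $x$ uniformly among the points whose position is within $2\beta$ of $y$. Let $\pi$ be the law of $x$; it has full support. Let $(y',x')$ be an independent copy of $(y,x)$.

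An open ball of radius $2R$ embeds in $\mathbb T$, so $d_{\mathbb T}(y,y')\ge2$ with probability at least $1-R^{-M}\ge1/2$. In that case $d'(x,x')\ge2-6\beta\ge1$. Since $\omega(1)^2\ge1/2$, the first inequality follows.

The map $F$ is also 1-Lipschitz for $d'$. Lemma 3.2 gives a $C^1$ map $H$ on $\mathbb T$ with $|\nabla H|\le A+1$ everywhere and $|F(x)-H(y)|\le7\rho$. By Parseval's identity and the bound on the dual lattice,

$$\mathbb E|H(y)-H(y')|^2\le C\,(R/M)^2\,\mathbb E|\nabla H(y)|^2.$$

Since $\rho\le1/M$, the second inequality follows. ∎

The remaining properties all come from one description of $d_*$. Map $X_*$ into $\mathbb T\times\ell_2$ by

$$(\sigma,x)\mapsto\big(z(\sigma,x),\ \rho\,\Phi(x),\ \beta e_\sigma/\sqrt2\big).$$

Let $\hat d_*$ denote the metric of $\mathbb T\times\ell_2$, viewed as the quotient of the Hilbert space $\mathbb R^M\times\ell_2$ by $\Lambda$.

**Lemma 4.2** *On $X_*$, we have $a^{-8}d_*^{1-\theta}\le\omega(\hat d_*)\le a^8d_*^{1-\theta}$.*

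**Proof** On one sheet, $\hat d_*=\rho\hat d$ and $d'=\rho d$. By (M2), $a^{-7}\le\hat d_*/d'^{\,1-\theta}\le a^5$. Both distances are at most $5\rho$, and in this range $a^{-1}\le\omega(t)/t\le1$.

On different sheets, Eq. 3 gives $a^{-2}\le\hat d_*/d'\le a$. The same bounds hold for $\omega(\hat d_*)/d_*$, because $\omega$ is increasing and $\omega(t)/t$ is nonincreasing. Moreover $\rho^3\le d_*\le1$, so $a^{-3}\le d_*^\theta\le1$. ∎

## 5 Small subsets and Markov type

We use two facts due to Schoenberg [20]. First, a Hilbert space has a map $\Gamma$ into the unit sphere of another Hilbert space with $\langle\Gamma u,\Gamma u'\rangle=e^{-|u-u'|^2}$. Thus $\omega(|u-u'|)$ is a Euclidean metric. Second, a power of a Euclidean metric with exponent in $(0,1]$ is Euclidean.

**Lemma 5.1** *Every set $S$ of at most $k$ points of $\mathbb T\times\ell_2$, with the metric $\omega(\hat d_*)$, embeds in $\ell_2$ with distortion at most $a$.*

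**Proof** For $s,x\in S$, put

$$u_s(x)=\Big(e^{-\eta\hat d_*(x,s)}-\frac1{2k}\Big)_+,$$

and let $u(x)=(u_s(x))_{s\in S}$. We have $|u(x)|\ge u_x(x)\ge1/2$. Fix $x,x'\in S$ and let $t=\hat d_*(x,x')$. The mean value theorem gives

$$|u_s(x)-u_s(x')|\le\eta t\,\Big(u_s(x)+u_s(x')+\frac1{2k}\Big).$$

Hence $|u(x)-u(x')|\le3\eta t\max(|u(x)|,|u(x')|)$. The unit vectors $\phi=u/|u|$ therefore satisfy $|\phi(x)-\phi(x')|\le6\eta t$.

The function $\phi_s$ vanishes outside the open ball of radius $R$ around $s$. Since nonzero vectors of $\Lambda$ have length at least $4R$, this ball has an isometric lift $\psi_s$ to $\mathbb R^M\times\ell_2$. Let

$$f(x)=\bigoplus_s\phi_s(x)\,\Gamma(\psi_s(x)).$$

Then $\langle f(x),f(x')\rangle=e^{-t^2}\langle\phi(x),\phi(x')\rangle$, and so

$$\tfrac12|f(x)-f(x')|^2=\omega(t)^2+\tfrac12e^{-t^2}|\phi(x)-\phi(x')|^2.$$

The last term is at most $18\eta^2t^2e^{-t^2}\le18\eta^2\omega(t)^2$. ∎

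To pass from $\omega(\hat d_*)$ to $d_*$ we need a power *greater* than 1. This costs little on a small set, whatever its range of distances.

**Lemma 5.2** *Let $S\subset\ell_2$ have at most $k$ points, and let $\gamma\ge0$. There is a map $f$ from $S$ to a Hilbert space such that*

$$(1-\eta)(\eta/k)^\gamma\,|x-y|^{1+\gamma}\le|f(x)-f(y)|\le|x-y|^{1+\gamma}.$$

**Proof** Take a minimum spanning tree of $S$, and a standard Gaussian vector $\mathbf g$ in the span of $S$. The functional $\langle\cdot,\mathbf g\rangle$ maps each tree edge $e$ onto an interval $I_e$, whose length has $L_2$ norm $|e|$. For $t$ in the union of these intervals, let

$$w(t)=\min\{|e|^\gamma:t\in I_e\}.$$

Fix $x_0\in S$, and define the random variable

$$f(x)=\int_{\langle x_0,\mathbf g\rangle}^{\langle x,\mathbf g\rangle}w(t)\,dt,$$

which we regard as an element of $L_2$.

Let $r=|x-y|$. Every edge on the tree path from $x$ to $y$ has length at most $r$, and the intervals of these edges cover the interval between $\langle x,\mathbf g\rangle$ and $\langle y,\mathbf g\rangle$. So $w\le r^\gamma$ there, which gives the upper bound.

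Outside the intervals of the edges shorter than $\eta r/k$, we have $w\ge(\eta r/k)^\gamma$. The total length of those intervals has $L_2$ norm at most $\eta r$. This gives the lower bound. ∎

**Lemma 5.3** *Eq. 1 holds in $(X_*,d_*)$ with $K=20$, for all $1\le p\le2-2\theta$.*

**Proof** Let $u=\omega(\hat d_*)^{p/(2-2\theta)}$. This is a metric on $\mathbb T\times\ell_2$, and the same transform of the metric of $\mathbb R^M\times\ell_2$ is Euclidean.

Fix a point $x$, and let $y,y'$ be independent and identically distributed. Lift $x$, and replace every other point by a lift nearest to the lift of $x$. This preserves distances to $x$ and does not decrease the other distances. The variance inequality in Hilbert space therefore gives

$$\mathbb E\,u(y,y')^2\le2\,\mathbb E\,u(x,y)^2.$$

Given the state of a stationary reversible chain at time $t$, its states at times 0 and $2t$ are independent and identically distributed. Hence $\mathbb E\,u(Z_0,Z_{2t})^2\le2\,\mathbb E\,u(Z_0,Z_t)^2$.

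Write $t$ in binary and use the triangle inequality in $L_2$. This gives

$$\mathbb E\,u(Z_0,Z_t)^2\le(1-2^{-1/2})^{-2}\,t\,\mathbb E\,u(Z_0,Z_1)^2\le12\,t\,\mathbb E\,u(Z_0,Z_1)^2.$$

By Lemma 4.2, $u^2$ and $d_*^p$ agree up to a factor of $a^{17}$, and $12a^{34}\le20$. ∎

**Proof of Theorem 1.2** By Eq. 7 and the choice of parameters, there is a universal constant $C_1$ such that

$$\log|X_*|\le2^j(j/\eta)^{C_1}\log k.$$

By Proposition 4.1, after enlarging $C_1$, part 3 holds with $g$ replaced by

$$2^j(j/\eta)^{-C_1}/\log k.$$

Let $\eta=\delta/C_2$, where $C_2$ is a large constant, and let $J=2\eta^{-1}\log\log n$. Take the largest integer $j$ with $2^jJ^{C_1}\log k\le\log n$.

If $j<b_0$, then $g\le1$ for a suitable $C$, and a two-point space will do. Otherwise $j/\eta\le J$, so $|X_*|\le n$. The factor in part 3 is then at least

$$\frac{\log n}{2J^{2C_1}(\log k)^2},$$

which is at least $g$ for a suitable $C$.

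For part 1, let $\gamma=\theta/(1-\theta)\le2\theta$. Since $1/\rho\ge k/\eta$, we have $(\eta/k)^\gamma\ge a^{-2}$. Given at most $k$ points of $X_*$, apply Lemma 5.1 and then Lemma 5.2. By Lemma 4.2, the result embeds them, with the metric $d_*$, with distortion $a^{O(1)}$. This is at most $1+\delta$ if $C_2$ is large.

For part 2, the maximality of $j$ gives

$$\log\log n=O\big(j+\log(k/\eta)\big)=O\big(\log(1/\rho)\big),$$

with constants that do not depend on $C_2$. So $\theta=O(\eta/\log\log n)$, and $2\theta\le1/\log\log n$ if $C_2$ is large. Now apply Lemma 5.3. ∎

**Proof of Corollary 1.3** We use the standard duality for average distortion [13, 19]. Take $(X,d)$ and $\pi$ from Theorem 1.2, and let $U=g^{-2}\sum_{x,y}\pi(x)\pi(y)d(x,y)^2$. Consider the vectors

$$\big(|F(x)-F(y)|^2/d(x,y)^2\big)_{x\ne y},$$

where $F:X\to\ell_2$ ranges over the maps with $\sum_{x,y}\pi(x)\pi(y)|F(x)-F(y)|^2=1$. They form a compact convex set. By part 3 of the theorem, each of them has a coordinate that is at least $1/U$.

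The minimax theorem gives symmetric weights $w(x,y)\ge0$, of total mass 1, such that for every real function $\phi$,

$$\sum_{x,y}\pi(x)\pi(y)(\phi(x)-\phi(y))^2\le U\sum_{x\ne y}\frac{w(x,y)}{d(x,y)^2}(\phi(x)-\phi(y))^2.$$

For $x\ne y$, put $Q(x,y)=t\,w(x,y)/d(x,y)^2$. Choose $t>0$ so small that $\sum_{y\ne x}Q(x,y)\le\pi(x)$ for all $x$, and put the remaining mass on the diagonal. The resulting chain is reversible and irreducible, and $\tau\le U/t$. On the other hand, $\mu_{k,\delta}\ge\mathcal R(d)=g^2U/t$. ∎

## 6 Lipschitz extension

A Lipschitz map from $n$ points of a metric space into Hilbert space extends to the whole space with a loss of $O(\sqrt{\log n})$ in the Lipschitz constant [9]. The loss is bounded if the space has Markov type 2 [3]. It is $O_p((\log n)^{1/p-1/2})$ if the space is $L_p$ with $1<p<2$ [14]. The media of Section 3 show that the last bound has no analogue for general spaces of Markov type $p$.

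**Proposition 6.1** *Let $1\le p<2$. For infinitely many $n$ there are an $n$-point metric space $X$ satisfying Eq. 1 with $K=20$, a subset $S$, and a 2-Lipschitz map $S\to\ell_2$, all of whose extensions to $X$ have Lipschitz constant at least $\sqrt{\log n}/(\log\log n)^C$.*

**Proof** Take the medium of Corollary 3.4 with $\eta=1/100$, $k=3$ and $j$ large. Then $\theta\to0$ as $j\to\infty$. Eq. 1 follows from (M2), as in Lemma 5.3.

Let $S$ be a maximal subset on which the values of $\xi$ are $2\epsilon$-separated. By (M1), $\xi$ is 2-Lipschitz on $S$, and every point of $B^M$ is within $3\epsilon$ of $\xi(S)$.

Suppose that an extension has Lipschitz constant $L\le\sqrt M$. Apply (M3) and project on $\mathbb R^M$. We get a map $G$ with $|\nabla G|\le LA$ and $|G(v)-v|\le(4L+3)\epsilon\le1/2$ on $B^M$. By the divergence theorem, the average of $\operatorname{div}G$ over $B^M$ is at least $M/2$. It is also at most $\sqrt M\,LA$.

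So in all cases $L\ge\sqrt M/(2A)\ge2^{j/2}/C$. Finally, $2^j\le C\log n$ by (M1), and $\log n\le2^jj^C$. ∎

**Remark 1** The torus cannot be dispensed with. By (M2), a snowflake of a medium is bi-Lipschitz equivalent to a Euclidean metric, so the distortion of a medium is $O(\sqrt{\log n})$ by [5].

**Remark 2** The proof needs $\delta>0$, because the norm of Lemma 2.2 is only close to Euclidean. We do not know the order of the worst-case ratio $\mu_{k,0}/\tau$ for fixed $k\ge4$. Nor do we know whether the powers of $\log\log n$ in Theorem 1.2 can be removed.

## References

[1] A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. arXiv:1509.08677, 2015.

[2] S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala. Local versus global properties of metric spaces. *SIAM J. Comput.*, 41:250–271, 2012.

[3] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

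[4] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52:46–52, 1985.

[5] A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.

[6] M. Charikar, K. Makarychev, and Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.*, 39:2487–2512, 2010.

[7] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1:36–61, 1991.

[8] T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139:53–94, 1977.

[9] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[10] N. Kahale. A semidefinite bound for mixing rates of Markov chains. DIMACS Technical Report 95-41, 1995.

[11] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334:821–852, 2006.

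[12] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[13] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

[14] M. B. Marcus and G. Pisier. Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. *Acta Math.*, 152:245–301, 1984.

[15] J. Milnor and D. Husemoller. *Symmetric Bilinear Forms.* Springer-Verlag, 1973.

[16] A. Naor and K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543, 2025.

[17] I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*, 29:77–81, 2003.

[18] S. Ohta. Markov type of Alexandrov spaces of non-negative curvature. *Mathematika*, 55:177–189, 2009.

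[19] Y. Rabinovich. On average distortion of embedding metrics into the line. *Discrete Comput. Geom.*, 39:720–733, 2008.

[20] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[21] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.*, 1:351–370, 1992.
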